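\documentclass{elsarticle}

\usepackage{amssymb,amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\begin{frontmatter}

\title{Average sampling of band-limited fields: sharp rates for a given window size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the least rate at which a signal with convex spectrum in $\R^d$, $d\ge2$, can be reconstructed, with a fixed stability constant $\kappa>1$, from local averages over windows of radius $L$. The average functions need not be nonnegative. The least excess over the Nyquist--Landau rate has exact order $L^{-1}$ if the spectrum has no centre of symmetry or if $\kappa<\sqrt2$. For balls, and for centrally symmetric planar spectra with $C^2$ boundary, it has exact order $L^{-2}$ once $\kappa$ exceeds a constant depending only on $d$. The resulting expansions of stationary fields hold in mean square and for almost all sample functions, and we bound their truncation and aliasing errors.
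\end{abstract}

\begin{keyword}
average sampling \sep Landau density \sep guard band \sep wide sense stationary field
\MSC[2020] 42C15 \sep 94A20 \sep 60G60
\end{keyword}

\end{frontmatter}

\section{Introduction}

According to the Whittaker--Shannon--Kotel'nikov theorem, a signal of finite energy whose spectrum lies in an interval of length $\omega$ can be recovered from its values on a lattice of density $\omega$, the Nyquist rate. Balakrishnan \cite{Bal} and Lloyd \cite{Lloyd} carried this over to wide sense stationary processes.

A sensor, however, delivers local averages $\langle f,v_n\rangle$, where $v_n$ is supported near a node $x_n$. Reconstruction from such data was treated by Gr\"ochenig \cite{Gro} and by Sun and Zhou \cite{SZ}, and for oversampled processes by Song et al.\ \cite{Song}. Fa\"y and Kang \cite{FK} took up averages of processes at the Nyquist rate itself. Their starting point is a frame expansion which is valid under a condition on the supports of the average functions alone, and they introduce a guard band to control truncation. This leads one to ask how the size of the supports and the sampling rate constrain each other.

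For an interval, short windows already reach the Nyquist rate, so the question belongs to several variables. For a spectrum $\Omega\subset\R^d$, Landau \cite{Landau} showed that stable point sampling needs a rate of at least $|\Omega|$. Rates arbitrarily close to $|\Omega|$ are possible if the stability constant is allowed to deteriorate \cite{MM}. The rate $|\Omega|$ itself is attained, by a Riesz basis of exponentials, for centrally symmetric convex polygons \cite{LR} and for centrally symmetric convex polytopes all of whose faces are centrally symmetric \cite{DL}. Recently Wan \cite{Wan} and Ortega-Cerd\`a \cite{OC} proved that discs and triangles have no such basis; \cite{OC} covers all balls, and \cite{Cyl} treats further convex bodies. The passage from sampling at the critical rate to Riesz bases is discussed in \cite{Per}, and the relation between rate and stability in \cite{LP}.

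These results concern point samples, for which there is no window to vary. Averages can do better, since ideal filters of infinite extent reach the rate $|\Omega|$ with perfect stability. Let $\eps_\Omega(L,\kappa)$ be the least excess over $|\Omega|$ that can be achieved with windows of radius $L$ and stability constant $\kappa$ (see Section \ref{sec:not}). A window of radius $L$ resolves frequencies only to within $1/L$. One therefore expects to pay for a guard band of that width, that is, $\eps_\Omega(L,\kappa)\asymp 1/L$.

We show that this expectation is correct for spectra without a centre of symmetry and wrong for the ball. Let $\Omega\subset\R^d$, $d\ge2$, be a convex body, fix $\kappa>1$, and let $L\to\infty$. Then
\begin{equation}\label{intro1}
\eps_\Omega(L,\kappa)\asymp L^{-1}
\end{equation}
if $\Omega$ is not centrally symmetric or if $\kappa<\sqrt2$. In contrast,
\begin{equation}\label{intro2}
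\eps_\Omega(L,\kappa)\asymp L^{-2}
\end{equation}
if $\kappa\ge\kappa_d:=10^{2^d}$, $\partial\Omega$ is of class $C^2$, and $\Omega$ is either planar and centrally symmetric, or strictly convex and symmetric in every coordinate hyperplane. Thus for a ball all but a fraction $O(1/L)$ of the guard band can be saved with a stability constant independent of $L$, and no more. For $\kappa\ge\kappa_2$, \eqref{intro1} and \eqref{intro2} cover all planar convex spectra with $C^2$ boundary.

The lower bounds hold for arbitrary nodes and arbitrary complex average functions. The systems achieving \eqref{intro2} are explicit, and real-valued when $\Omega=-\Omega$, but they are not required to be nonnegative. We do not determine the order for general centrally symmetric bodies when $d\ge3$, nor for balls when $\sqrt2\le\kappa<\kappa_d$.

The construction behind \eqref{intro2} pairs opposite frequency slabs, as Wilson bases do \cite{DJJ}. The paired slabs do not fit at a curved boundary. We use weights which make the resulting leakage run in one direction only and keep it small. A triangular structure of a different kind underlies \cite{KN}. In the lower bounds, the idea of translating the spectrum and comparing what enters with what leaves comes from \cite{KNO,Wan,OC}. We obtain the sharp dependence on $L$ by combining it with a martingale energy argument in a finite-dimensional model.

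Section \ref{sec:not} fixes the terminology. Section \ref{sec:over} gives the upper bound $L^{-1}$ for every convex body, and Section \ref{sec:near} the upper bound $L^{-2}$. The matching lower bounds are in Section \ref{sec:low}. Section \ref{sec:err} deals with the expansion of stationary fields and its errors.

\section{Notations and definitions}\label{sec:not}

Throughout, $d\ge2$ and $\Omega\subset\R^d$ is a convex body, i.e., a compact convex set with nonempty interior. It is unconditional if it is invariant under the change of sign of each coordinate. We write $|\cdot|$ for Lebesgue measure, $B(x,r)$ for closed balls and $\avg$ for mean values. Unless otherwise stated, the positive constants $c,C$ may depend on $\Omega$ and $\kappa$ but not on $L$ or on the mesh $w$ used below. We put $\hat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$ and
\[
PW_\Omega:=\{f\in L^2(\R^d):\supp\hat f\subset\Omega\}.
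\]

An $(L,\kappa)$-\emph{system} for $\Omega$ is a countable family of nodes $x_n\in\R^d$ and average functions $v_n\in L^2(\R^d)$ with $\supp v_n\subset B(x_n,L)$, such that $Vf:=(\langle f,v_n\rangle)_n$ satisfies
\begin{equation}\label{stable}
\|Vf\|_{\ell^2}\le\|f\|\quad(f\in L^2(\R^d)),\qquad
\|Vf\|_{\ell^2}\ge\kappa^{-1}\|f\|\quad(f\in PW_\Omega).
\end{equation}
Least squares reconstruction then amplifies both errors in the data and out-of-band components of the signal by at most $\kappa$. The \emph{rate} of the system is
\[
D:=\liminf_{R\to\infty}\ \inf_{z\in\R^d}R^{-d}\,\#\{n:x_n\in z+[0,R]^d\},
\]
and $\eps_\Omega(L,\kappa)$ is the infimum of $D-|\Omega|$ over all $(L,\kappa)$-systems. It is nonincreasing in $L$. An affine change of the frequency variable preserves $\kappa$ and changes radii and rates by constant factors.

Our constructions take place on the frequency side. A \emph{flat space} is a countable disjoint union of groups $\R^d/\Gamma$, with $\Gamma$ discrete, carrying Lebesgue measure and the translations $\tau_\eta f(\xi)=f(\xi-\eta)$, $\eta\in\R^d$. The \emph{reach} of an operator $A$ between the $L^2$ spaces of two flat spaces is
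\[
\Lambda(A):=\sup_{\eta\ne0}|\eta|^{-1}\|\tau_{-\eta}A\tau_\eta-A\|.
\]
For contractions $\Lambda(AA')\le\Lambda(A)+\Lambda(A')$, and the reach of a direct sum is the supremum of the reaches. If $\pi$ is a translation followed by a quotient map, $\pi_*f(\zeta)$ denotes the sum of $f$ over $\pi^{-1}(\zeta)$. This operation commutes with translations.

An \emph{encoder} for a subset $B$ of a flat space $G$, with constant $\kappa$ and rate $D$, is a contraction $A:L^2(G)\to L^2(T)$, where $T$ is a finite disjoint union of tori of total volume $D$, such that
\[
\|Af\|\ge\kappa^{-1}\|f\|,\qquad f\in L^2(B).
\]
Null sets have encoders of rate zero. We call $A$ \emph{real} if it commutes with $f(\xi)\mapsto\overline{f(-\xi)}$.

A wide sense stationary field $\{X(t):t\in\R^d\}$ is assumed to be centred, measurable and mean square continuous. Its autocovariance is $R_X(t)=\int e^{2\pi it\cdot\lambda}F(d\lambda)$, where $F$ is the spectral measure. The field is band-limited to a set if that set carries $F$.

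\section{Oversampled local averages}\label{sec:over}

We first turn encoders into compactly supported average functions.

\begin{lemma}\label{lem:trunc}
Let $A$ be an encoder for $\Omega\subset\R^d$ with constant $\kappa_0$ and rate $D$, and let $\kappa>\kappa_0$. If $L\ge C_d\Lambda(A)/(\kappa_0^{-1}-\kappa^{-1})$, then $\Omega$ has an $(L,\kappa)$-system of rate $D$ whose nodes form a finite union of lattices. If $A$ is real, so are the average functions.
\end{lemma}

\begin{proof}
Fix an even Schwartz function $k\ge0$ with $\int k=1$ and $\supp\hat k\subset B(0,1)$. The operator
\[
A_L:=\int\tau_{-\eta}A\tau_\eta\,L^dk(L\eta)\,d\eta
\]
is a contraction, and $\|A_L-A\|\le C_d\Lambda(A)/L$. The characters $e^{-2\pi ix_n\cdot\xi}$ of the tori in $T$, once normalized, form an orthonormal basis $\{b_n\}$ of $L^2(T)$. The points $x_n$ run through the dual lattices, whose total density is $D$. Define $\hat v_n=A_L^*b_n$. Then $\|Vf\|=\|A_L\hat f\|$, which gives \eqref{stable}. Since $\tau_\eta b_n=e^{2\pi ix_n\cdot\eta}b_n$, we have
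\[
v_n(x)=v_n^0(x)\,\hat k\big((x-x_n)/L\big),\qquad \widehat{v_n^0}:=A^*b_n .
\]
Hence $\supp v_n\subset B(x_n,L)$. If $A$ is real, then $v_n^0$ and $v_n$ are real-valued.
\end{proof}

Even the bound $L^{-1}$ needs an argument, because overlapping windows waste samples throughout $\Omega$ and not only near its boundary. We avoid this waste with the following lemma. On $\ell^2(\Z)$ let $(Sa)_k=a_{k+1}$ and $(J_ma)_k=a_{m-k}$.

\begin{lemma}\label{lem:refl}
There is a Lipschitz map $\Phi$ from $\R^2$ to the unitary operators on $\ell^2(\Z)$ such that $\Phi(\theta+1,\mu)=S\Phi(\theta,\mu)$ and, for $0\le\theta\le1$, the operator $\Phi(\theta,\mu)^{-1}$ is a linear combination of $I$, $S^{-1}$, $J_m$ and $J_{m+1}$, where $m=\lfloor\mu\rfloor$.
\end{lemma}

\begin{proof}
We have $J_mJ_{m+1}=S$ and $J_{m+1}J_mJ_{m+1}=J_{m+2}$. Put $J_m^s=\frac12(I+J_m)+\frac12e^{i\pi s}(I-J_m)$. For $0\le\theta\le1$ let $\alpha=\min(2\theta,1)$ and $\beta=\max(2\theta-1,0)$, and set
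\[
\Phi(\theta,m+\lambda):=J_m^{(1-\lambda)\alpha+\lambda\beta}\,J_{m+1}^{(1-\lambda)\beta+\lambda\alpha},\qquad0\le\lambda\le1 .
\]
Either $\beta=0$ or $\alpha=1$, and in both cases $J_m^\beta J_{m+1}^\alpha=J_{m+1}^\alpha J_{m+2}^\beta$. So the definitions agree at integer $\mu$. As $\Phi(0,\mu)=I$ and $\Phi(1,\mu)=S$, the required extension in $\theta$ is Lipschitz.
\end{proof}

\begin{theorem}\label{thm:guard}
For every convex body $\Omega$ and every $\kappa>1$, we have $\eps_\Omega(L,\kappa)\le CL^{-1}$ for all large $L$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:trunc} it suffices to find, for small $w>0$, an encoder with constant $1$, rate $|\Omega|+O(w)$ and reach $O(1/w)$.

Consider first a convex body $P$ which is an intersection of supporting half-spaces whose unit normals satisfy $|\nu_i|\ge c$ for all $i$. For each $i$, with $\xi'$ denoting the other coordinates,
\[
P=\{\xi:a_i(\xi')\le\xi_i\le b_i(\xi')\},
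\]
where $a_i,b_i$ are Lipschitz on $\R^{d-1}$. A point lies within $O(w)$ of $P$ if and only if it satisfies these two inequalities up to $O(w)$.

Let $G^i=((\R/w\Z)\times\Z)^i\times\R^{d-i}$. We identify this flat space with $\R^d$, as a measure space, by $(\theta,j)\mapsto\theta+jw$, $0\le\theta<w$. Define a unitary $U_i:L^2(G^{i-1})\to L^2(G^i)$, acting in the $i$-th coordinate, by
\[
\big(U_if(\theta,j;\xi')\big)_{j\in\Z}=\Phi\big(\theta/w,\mu_i(\xi')\big)^{-1}\big(f(\theta+kw;\xi')\big)_{k\in\Z}.
\]
Here $\mu_i=(a_i+b_i)/w$, evaluated after rounding the first $i-1$ coordinates down to $w\Z$. The right side is $w$-periodic in $\theta\in\R$, and conjugation by $\tau_\eta$ only moves the arguments of $\Phi$, by $O(|\eta|/w)$. Hence $\Lambda(U_i)=O(1/w)$.

By Lemma \ref{lem:refl}, $U_i$ transfers a value located at $\xi_i$ only to positions within $O(w)$ of $\xi_i$ or of $a_i+b_i-\xi_i$. So it preserves the property of being supported within $O(w)$ of $P$. Now $G^d$ is a union of tori, one for each cube of the grid $w\Z^d$. Following $U_d\cdots U_1$ by restriction to the cubes within $Cw$ of $P$, we obtain an encoder for $P+B(0,w)$ with constant $1$, rate $|P|+O(w)$ and reach $O(1/w)$.

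In general, assume $B(0,r_0)\subset\Omega$ and cut $\Omega$ into convex bodies $P_s=\Omega\cap Q_s$ by a fixed grid of cubes of diameter $r_0/2$. Each $P_s$ is cut out by the faces of $Q_s$ and by half-spaces supporting $\Omega$ at points of $Q_s$. The unit normals of the latter satisfy $\nu\cdot v\ge r_0/2$ for all $v\in Q_s$. Therefore $P_s$ is of the above type if we take as axes $d$ independent vectors of $Q_s$ having no zero coordinate. Let $A_s$ be the resulting encoder, and put
\[
\varphi_s=\big(1-\dist(\cdot,P_s)/w\big)_+,\qquad
\chi_s=\varphi_s\Big/\max\Big(1,\big(\textstyle\sum_t\varphi_t^2\big)^{1/2}\Big).
\]
Then $\sum\chi_s^2\le1$, with equality on $\Omega$, and $f\mapsto(A_s(\chi_sf))_s$ is the desired encoder.
\end{proof}

\section{Local averages taken near the Nyquist rate}\label{sec:near}

The main step is a way of cutting a spectrum into arbitrarily many thin pieces with no loss of rate.

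Let $G=\R\times Y$, where $Y$ is a quotient of $\R^{d-1}$ by a discrete subgroup, and write $\xi=(x,y)$. Let $w>0$, $m\ge1$, $q_0=0$ and $q_i=(2iw,c_i)\in\R^d$ for $1\le i\le m$. Put
\[
G_i=G/\Z(q_{i+1}-q_i),\qquad\Sigma_i^\pm=\{iw<\pm x<(i+1)w\},\qquad0\le i<m,
\]
and $G_m=G$, $\Sigma_m^\pm=\{\pm x>mw\}$. Let $\pi_i^\pm:G\to G_i$ be induced by $\xi\mapsto\xi\mp q_i/2$. The sets $\pi_i^+(\Sigma_i^+)$ and $\pi_i^-(\Sigma_i^-)$ partition $G_i$ up to a null set. We say that $B\subset G$ is \emph{split with $m$ cuts} into the pieces
\[
B_i:=\pi_i^+(B\cap\Sigma_i^+)\cup\pi_i^-(B\cap\Sigma_i^-)\subset G_i,\qquad0\le i\le m .
\]
Clearly $\sum|B_i|=|B|$.

\begin{lemma}\label{lem:split}
Suppose that for $1\le i\le m$
\begin{equation}\label{nested}
\xi\in B,\quad iw<\pm x<(i+\tfrac13)w\quad\Longrightarrow\quad\xi\mp q_i\in B .
\end{equation}
If each $B_i$ has a real encoder with constant $\kappa\ge1$, rate $D_i$ and reach at most $\Lambda$, then $B$ has a real encoder with constant $5\kappa^2$, rate $\sum D_i$ and reach at most $\Lambda+C/w$, where $C$ is absolute.
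\end{lemma}

\begin{proof}
Let $\beta(t)=\frac12(1-ie^{3\pi it/(2w)})$ for $|t|\le w/3$, continued by $0$ to the left and by $1$ to the right. Then
\[
\overline{\beta(-t)}=1-\beta(t),\qquad|2\beta(t)-1|=1,\qquad|1-\beta(t)|\le|\beta(t)|\ \text{ for }t\ge0 .
\]
Put $\chi_i(x)=\beta(x-iw)-\beta(x-(i+1)w)$ for $i<m$ and $\chi_m(x)=\beta(x-mw)$. Define $Uf=(U_if)_{i=0}^m$ by
\[
U_if:=(\pi_i^+)_*\big(\chi_i(x)f\big)+(\pi_i^-)_*\big(\overline{\chi_i(-x)}f\big)\in L^2(G_i).
\]

Take $i\ge1$, $|t|<w/3$ and the two points $\xi_\pm=(t,y)\pm q_i/2$. They have a common image $\zeta_{\rm out}=\pi_i^\pm(\xi_\pm)$ in $G_i$ and a common image $\zeta_{\rm in}=\pi_{i-1}^\pm(\xi_\pm)$ in $G_{i-1}$, and
\begin{equation}\label{mix}
\begin{pmatrix}Uf(\zeta_{\rm out})\\ Uf(\zeta_{\rm in})\end{pmatrix}
=\begin{pmatrix}\beta(t)&1-\beta(t)\\1-\beta(t)&\beta(t)\end{pmatrix}
\begin{pmatrix}f(\xi_+)\\ f(\xi_-)\end{pmatrix}.
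\end{equation}
This matrix is unitary. At all other points of $\Sigma_i^\pm$ the value of $f$ is moved by $\pi_i^\pm$ without change. So $U$ is unitary.

Let $\delta=1/(2\kappa)$. On $G_i$ let $|t|$ be the distance of the first coordinate from $0$; for $i<m$ this coordinate lies in $\R/2w\Z$. Let $\omega=\delta$ for $|t|\le w/3$ and $\omega=1$ for $|t|\ge2w/3$, with linear interpolation in between. Thus $\omega(\zeta_{\rm out})=\delta$ and $\omega(\zeta_{\rm in})=1$.

The contraction $\omega U$ is real. It is built from the maps $(\pi_i^\pm)_*$ and from multipliers with Lipschitz constant $C/w$. After a shift by at most $w/3$, the differences of these multipliers have boundedly overlapping supports, and the corresponding map $\pi_i^\pm$ is injective on each support up to a null set. Larger shifts are covered by $\|\omega U\|\le1$. Hence $\Lambda(\omega U)\le C/w$.

Now let $f\in L^2(B)$ and write $\omega Uf=f'+f''$, where $f'$ is the part supported in $\bigcup B_i$. We claim that
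\begin{equation}\label{leak}
\|f''\|\le\delta\|f'\| .
\end{equation}
Only the points in \eqref{mix} can contribute to $f''$. Let $t>0$; the case $t<0$ is symmetric. Then $\zeta_{\rm out}\in B_i$ exactly when $\xi_+\in B$, and $\zeta_{\rm in}\in B_{i-1}$ exactly when $\xi_-\in B$. By \eqref{nested}, a contribution occurs only if $\xi_+\notin B$ and $\xi_-\in B$. In that case
\[
|f''(\zeta_{\rm out})|=\delta|1-\beta(t)||f(\xi_-)|\le\delta|\beta(t)||f(\xi_-)|=\delta|f'(\zeta_{\rm in})| ,
\]
and \eqref{leak} follows by integration.

Since $\|\omega Uf\|\ge\delta\|f\|$, we get $\|f'\|\ge\delta(1+\delta^2)^{-1/2}\|f\|$. If $A$ is the direct sum of the given encoders, then
\[
\|A\omega Uf\|\ge\kappa^{-1}\|f'\|-\|f''\|\ge\delta\|f'\|\ge\frac{\|f\|}{5\kappa^2}.
\]
Thus $A\omega U$ has the required properties.
\end{proof}

The pieces left after repeated splitting nearly tile by translation, and are handled as follows.

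\begin{lemma}\label{lem:stack}
Let $g$ be continuous on $(\R/2w\Z)^{d-1}$ with $g(\theta)+g(-\theta)\ge0$, let $p'=(w,\dots,w)$, and let
\begin{equation}\label{height}
H\ge\max\Big(w,\ \sup|g|,\ \sup_\theta\big(g(\theta+p')+g(-\theta)\big)\Big).
\end{equation}
Then $B=\{(\theta,y):-g(-\theta)\le y\le g(\theta)\}$ has a real encoder with constant $2$, rate $(2w)^{d-1}H$ and reach at most $C/w$.
\end{lemma}

\begin{proof}
Let $p=(p',H)$ and let $\pi$ be the quotient map modulo $\Z p$, onto a torus of volume $(2w)^{d-1}H$. By \eqref{height}, $B+p$ lies above $B$ on every vertical line. So $\pi$ is injective on $B$ up to a null set. Let $\chi(y)=\min(1,(2-|y|/H)_+)$. Then $\chi=1$ on $B$, and each point has at most four preimages where $\chi\ne0$. Take $Af=\frac12\pi_*(\chi f)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\Omega$ be either
\begin{itemize}
\item[(a)] a strictly convex unconditional body in $\R^d$, or
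\item[(b)] a convex body in $\R^2$ with $\Omega=-\Omega$.
\end{itemize}
If $\kappa\ge\kappa_d=10^{2^d}$, then $\eps_\Omega(L,\kappa)\le CL^{-2}$ for all large $L$. This bound is achieved by real-valued average functions whose nodes form a finite union of lattices.
\end{theorem}

\begin{proof}
Let $w=1/m$ with $m$ a large integer. We split $\Omega$ repeatedly, so that each final piece results from at most $d$ splittings. We show that the final pieces have real encoders with constant $2$, reach $O(1/w)$ and total rate $|\Omega|+O(w^2)$. Lemma \ref{lem:split} then gives an encoder for $\Omega$ with that rate, reach $O(1/w)$ and constant $\kappa_d/5$. Lemma \ref{lem:trunc}, with $w\asymp1/L$, completes the proof.

(a) After a dilation, $[-1,1]^d$ lies in the interior of $\Omega$. We always take $c_i=0$. All pieces then have the form
\[
\{\xi:(z_1+|\xi_1|,\dots,z_d+|\xi_d|)\in\Omega\},\qquad z_j\in\{0,w,2w,\dots\},
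\]
where each $\xi_j$ ranges over $\R$ or over the circle $\R/2w\Z$, and $|\xi_j|$ is its distance from $0$. Splitting with $m'$ cuts in a line coordinate with $z_j=0$ produces pieces in which $\xi_j$ is a circle coordinate and $z_j=iw$, $i<m'$, and one piece in which $\xi_j$ is still a line coordinate and $z_j=m'w$. Condition \eqref{nested} holds because decreasing $|\xi_j|$ keeps a point in $\Omega$.

Split in $\xi_1$ with $m$ cuts. Split the pieces in which $\xi_1$ has become a circle coordinate in $\xi_2$ with $m$ cuts, and so on. Whenever a coordinate $\xi_j$ remains a line, so that $z_j=1$, split that piece in each later coordinate with so many cuts that the last piece is empty.

A final piece with $d$ circle coordinates comes from $[-1,1]^d$. It is a whole torus and is encoded by the identity. Any other final piece has exactly one line coordinate $y=\xi_j$. Fix $j$, and let $h$ be the concave function on the projection of $\Omega$ along the $j$-th axis for which $\Omega=\{|\xi_j|\le h\}$. By strict convexity $h$ vanishes on the boundary of its domain, so it is Lipschitz on the compact set $\{h\ge1/2\}$. Hence $g=(h-1)_+$, extended by zero, is Lipschitz on $\R^{d-1}$, and $g(0)>0$. Up to null sets the pieces in question are
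\[
\{(\theta,y):|y|\le g(z+|\theta|)\},\qquad|\theta|:=(|\theta_1|,\dots,|\theta_{d-1}|),
\]
and different pieces belong to different cubes $Q=z+[0,w]^{d-1}$.

If $g=0$ on $Q$, the piece is null. If $g$ takes a value in $(0,w)$ on $Q$, then by concavity $Q$ lies within $Cw$ of the boundary of the convex set $\{g>0\}$. There are $O(w^{2-d})$ such cubes, and Lemma \ref{lem:stack} applies to each with $H=Cw$. Their total rate is $O(w^2)$.

On the remaining cubes $g\ge w$. Let $o$ be the centre of $Q$. Since $|\theta+p'|=p'-|\theta|$, concavity shows that $H=2g(o)$ satisfies \eqref{height}. The rate exceeds the measure of the piece by
\[
2^{d-1}\int_{[-w/2,w/2]^{d-1}}\varphi_o(u)\,du,\qquad\varphi_o(u):=2h(o)-h(o+u)-h(o-u).
\]
The function $\varphi_o$ is convex, even and nonnegative, and the cube of integration lies in the convex hull of the points $\pm dw\,e_k$. So the excess is at most $(2w)^{d-1}\sum_k\varphi_o(dw\,e_k)$. In a row of the grid parallel to $e_k$, the cubes on which $g\ge w$ are consecutive. The sum of $\varphi_o(dw\,e_k)$ over them telescopes to at most $2d$ increments of $h$, each of size $O(w)$. There are $O(w^{2-d})$ rows, so the total excess is $O(w^2)$.

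(b) Choose an Auerbach basis for the norm whose unit ball is $\Omega$, and map it to $(\pm1,1)$. Then
\[
[-1,1]^2\subset\Omega\subset\{|x|+|y|\le2\}.
\]
Over $|x|\le1$ the body is $\{-g(-x)\le y\le g(x)\}$, with $g$ concave and $1$-Lipschitz and $g(\pm1)=1$. Split in $x$ with $m$ cuts and $c_i=g(iw)-g(-iw)$. For $i<m$, \eqref{nested} follows from
\begin{align*}
g(iw+t)-g(iw)&\le g(-iw+t)-g(-iw),\\
g(iw)-g(iw-t)&\le g(-iw)-g(-iw-t),
\end{align*}
which hold by concavity. For $i=m$ it holds because $\xi\mp q_m\in[-1,1]^2$.

Let $i<m$ and $\sigma=(c_{i+1}-c_i)/(2w)$, so that $|\sigma|\le1$. After the shear $y\mapsto y-\sigma\theta$, which changes reaches by a bounded factor, $B_i$ is the set of Lemma \ref{lem:stack} for the continuous, $2w$-periodic, $2$-Lipschitz function
\[
g_i(\theta)=g(\pm iw+\theta)\mp c_i/2-\sigma\theta,\qquad0\le\pm\theta\le w .
\]
The function $\varphi(\theta)=g_i(\theta+w)+g_i(-\theta)$ has mean $|B_i|/(2w)$. The points $\theta+w$ and $-\theta$ lie in the same half of the circle. Hence $|\varphi'|\le\gamma_i$ a.e., where $\gamma_i$ is the sum of the oscillations of $g'$ on the two intervals $iw<\pm x<(i+1)w$.

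If $g_i(0)\ge6w$, then $H=\sup\varphi$ satisfies \eqref{height}, and the rate is at most $|B_i|+2w^2\gamma_i$. Note that $\sum\gamma_i\le2$. If $g_i(0)<6w$, take $H=16w$. This happens for only $O(1)$ indices, because $g(x)+g(-x)$ is concave and nonnegative, whence $g_i(0)\ge g(0)(1-iw)$. The total excess is $O(w^2)$.

Up to a null set, the last piece is $B_m=\{|y|\le1,\ -\tilde g(-y)\le x\le\tilde g(y)\}$, where $x=1+\tilde g(y)$ describes the right boundary of $\Omega$. The function $\tilde g$ is nonnegative, concave and $1$-Lipschitz. If $\tilde g(0)=0$, then $B_m$ is null. Otherwise we repeat the argument for $B_m$ with $x$ and $y$ exchanged, and this time the last piece is empty.
\end{proof}

\section{Necessary sampling rates}\label{sec:low}

We begin by replacing an arbitrary system with a family of vectors in a space of finite dimension. For $M>0$ put
\[
\Gamma=M^{-1}\Z^d,\qquad K(\eta)=\Gamma\cap(\Omega+\eta).
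\]

\begin{lemma}\label{lem:finite}
Let $\eps>\eps_\Omega(L,\kappa)$, $\kappa_1>\kappa$ and $0<2\pi L\rho<\kappa^{-1}-\kappa_1^{-1}$. For arbitrarily large $M$ there is a contraction $W:\ell^2(\Gamma)\to\mathbb C^r$ such that, for all $|\eta|\le\rho$,
\begin{equation}\label{finite}
r\le\#K(\eta)+\eps M^d,\qquad\|Wa\|\ge\kappa_1^{-1}\|a\|\quad(a\in\ell^2(K(\eta))).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $0$ is interior to $\Omega$. Take a system of rate $D$, and a number $D'$, with $D<D'<|\Omega|+\eps$. Put
\begin{equation}\label{Veta}
V_\eta f:=\Big(\int f(x)e^{2\pi i\eta\cdot(x-x_n)}\overline{v_n(x)}\,dx\Big)_n .
\end{equation}
For a finitely supported sequence $b$, the function $\eta\mapsto\langle V_\eta f,b\rangle$ is entire of exponential type at most $2\pi L$, and it is bounded by $\|f\|\|b\|$ on $\R^d$. Bernstein's inequality gives $\|V_\eta-V\|\le2\pi L|\eta|$. Hence $V$ is bounded below by $\kappa^{-1}-2\pi L\rho>\kappa_1^{-1}$ on $PW_{\Omega+\eta}$ for $|\eta|\le\rho$.

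Let $\delta>0$, and let $\varphi$ be smooth and supported in $[0,1+\delta]^d$, with $\sum_{j\in\Z^d}|\varphi(x-j)|^2=1$. With $R=M/(1-\delta)$, the map
\[
\mathcal Ja(x):=R^{-d/2}\varphi\big((x-z)/R\big)\sum_{k\in\Gamma}a_ke^{2\pi i(1-\delta)k\cdot x}
\]
is an isometry from $\ell^2(\Gamma)$ into $L^2(\R^d)$. Set $W=V\mathcal J$. Only nodes within $L$ of $z+[0,(1+\delta)R]^d$ contribute to $W$. For small $\delta$, and suitable $z$ and arbitrarily large $M$, their number $r$ is at most $D'M^d$. Since $\#K(\eta)=(|\Omega|+o(1))M^d$ uniformly in $\eta$, the first inequality follows.

Write $\varphi=\varphi_1+\varphi_2$, where $\supp\hat\varphi_1\subset B(0,\sqrt R)$ and $\varphi_2\to0$ in the Schwartz space as $R\to\infty$. Let $a\in\ell^2(K(\eta))$. The part of $\mathcal Ja$ coming from $\varphi_2$ has squared norm at most $\sup_x\sum_j|\varphi_2(x-j)|^2\|a\|^2=o(1)\|a\|^2$. The other part has its spectrum within $R^{-1/2}$ of $(1-\delta)(\Omega+\eta)$, hence in $\Omega+(1-\delta)\eta$ for large $R$. This proves the second inequality.
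\end{proof}

Let $u_k$, $k\in\Gamma$, be the columns of $W$, and put
\[
\delta_k(K):=\dist\big(u_k,\operatorname{span}\{u_q:q\in K\}\big).
\]
The span belonging to $K(\eta)$ has codimension at most $\eps M^d$ in $\mathbb C^r$. As $W$ is a contraction, $\sum_k\delta_k(K(\eta))^2\le\eps M^d$. Integration over $|\eta|\le\rho$ gives
\begin{equation}\label{vacancy}
\sum_{k\in\Gamma}\int_{B(k,\rho)}\delta_k\big(K(k-\xi)\big)^2d\xi\le\eps M^d|B(0,\rho)| .
\end{equation}
Observe that $q\in K(k-\xi)$ if and only if $\xi$ lies in the convex set $\Omega+k-q$. In particular, $k\in K(k-\xi)$ if and only if $\xi\in\Omega$.

In the next lemma $Q$ is a cube of any dimension. We put $\mathcal P_0=\{Q\}$ and obtain $\mathcal P_j$ by dividing each side of each cube of $\mathcal P_{j-1}$ into $n$ equal parts. The resulting subcubes are called its children.

\begin{lemma}\label{lem:mart}
Fix $k\in\Gamma$, let $\xi:Q\to B(k,\rho)$ be continuous, and put $K_t=K(k-\xi(t))$. Let a set $K_I\subset\Gamma$ be given for each $I\in\mathcal P_1\cup\dots\cup\mathcal P_m$. Say that $q$ is lost at $I$ if $q\in\bigcup_{t\in I}K_t\setminus K_I$. Suppose that each $q$ is lost at no more than a fraction $\beta$ of the children of any cube. Then for some $1\le j\le m$
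\[
\avg_{I\in\mathcal P_j}\delta_k(K_I)^2\le2\avg_{t\in Q}\delta_k(K_t)^2+2\kappa_1^2\Big(\frac1m+\beta\Big).
\]
\end{lemma}

\begin{proof}
Let $Wa(t)$, with $a(t)\in\ell^2(K_t)$, be the orthogonal projection of $u_k$ onto $W\ell^2(K_t)$. Then $\|a(t)\|\le\kappa_1$. Let $a_I$ be the mean of $a(t)$ over $I$, and let $I^*$ be the parent of $I$. Martingale differences are orthogonal, so for some $1\le j\le m$
\[
\avg_{I\in\mathcal P_j}\|a_I-a_{I^*}\|^2\le\kappa_1^2/m .
\]
Let $b_I$ be the restriction of $a_{I^*}$ to $K_I$. If $q\notin K_I$ is not lost at $I$, then $a_I(q)=0$. Therefore
\[
\|a_{I^*}-b_I\|^2\le\|a_{I^*}-a_I\|^2+\sum_{q\text{ lost at }I}|a_{I^*}(q)|^2 ,
\]
and the mean of the right side over $\mathcal P_j$ is at most $\kappa_1^2(1/m+\beta)$. Finally,
\[
\delta_k(K_I)\le\|u_k-Wa_{I^*}\|+\|a_{I^*}-b_I\|,
\]
and $\|u_k-Wa_{I^*}\|^2\le\avg_{t\in I^*}\delta_k(K_t)^2$ by Jensen's inequality.
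\end{proof}

\begin{theorem}\label{thm:curved}
Suppose that $\partial\Omega$ is of class $C^2$ near some point at which its second fundamental form is not zero. Then for every $\kappa>1$ we have $\eps_\Omega(L,\kappa)\ge cL^{-2}$ for all $L\ge1$.
\end{theorem}

\begin{proof}
By monotonicity we may take $L$ large. Let $\eps>\eps_\Omega(L,\kappa)$, and apply Lemma \ref{lem:finite} with $\kappa_1=2\kappa$ and $\rho=1/(5\pi\kappa L)$. In suitable coordinates $(x,y)\in\R^{d-1}\times\R$, the body is $\{y\le g(x)\}$ near the origin, where $g(0)=0$, $|\nabla g|\le1$ and $c_0\le-\partial_1^2g\le2c_0$ for some $c_0>0$. Put
\[
m=\lceil36\kappa_1^4\rceil,\qquad n=m^2,\qquad s=\rho/(5d),\qquad h=c_0(s/n^m)^2 .
\]
Consider the points $k=(x_k,y_k)\in\Gamma$ with $x_k$ in a small fixed neighbourhood of $0$ and $|y_k-g(x_k)|\le s$. For large $M$ there are at least $csM^d$ of them. The region
\[
\mathcal R_k=\{(x,g(x)+y):x\in x_k+[0,s]^{d-1},\ 0<y\le h\}
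\]
lies in $B(k,\rho)\setminus\Omega$. It is a union of plane curves $\xi(t)$, $t\in Q=[0,s]$, obtained by varying the first coordinate of $x$. Fix one of them.

For $I\in\mathcal P_j$, $1\le j\le m$, with midpoint $t_I$, put
\[
\xi_I=\xi(t_I)-c_0(m|I|)^2e_d,\qquad K_I=K(k-\xi_I)\setminus\{k\}.
\]
Since $h\le c_0(m|I|)^2\le c_0s^2$, we have $\xi_I\in\Omega\cap B(k,\rho)$. Thus $k\in K(k-\xi_I)$, and \eqref{finite} gives
\begin{equation}\label{far}
\delta_k(K_I)\ge\kappa_1^{-1}.
\end{equation}

We check the hypothesis of Lemma \ref{lem:mart} with $\beta=8/m$. The index $k$ belongs to no $K_t$, so it is never lost. Let $q\ne k$. Number the $n$ children of an interval consecutively, and call a child marked if it contains a $t$ with $\xi(t)\in\Omega+k-q$. The index $q$ can be lost only at marked children.

For $t'<t_I<t''$, the chord from $\xi(t')$ to $\xi(t'')$ passes vertically below $\xi(t_I)$, at a distance between $\frac12c_0(t_I-t')(t''-t_I)$ and twice that amount. Suppose that on each side of $I$ there is a marked child fewer than $m$ places away and another more than $2m$ places away. Then $\xi_I$ lies on a vertical segment joining two chords contained in $\Omega+k-q$. By convexity $q\in K_I$.

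There are at most $n/m=m$ gaps of $m$ or more places between consecutive marked children. At most $2(2m+1)$ marked children are within $2m$ places of the first or the last marked one. So $q$ is lost at no more than $2m+2(2m+1)\le8m$ children, as required.

Lemma \ref{lem:mart} and \eqref{far} now give $\avg_t\delta_k(K_t)^2\ge1/(4\kappa_1^2)$ on every curve. Integrating over $\mathcal R_k$, summing over $k$ and using \eqref{vacancy}, we find
\[
\eps M^d|B(0,\rho)|\ge csM^d\cdot\frac{s^{d-1}h}{4\kappa_1^2}.
\]
Since $s\asymp\rho$ and $h\asymp L^{-2}$, the theorem follows.
\end{proof}

\begin{theorem}\label{thm:asym}
Let $\kappa>1$. If $\kappa<\sqrt2$, or if $\Omega$ is not centrally symmetric, then $\eps_\Omega(L,\kappa)\ge cL^{-1}$ for all $L\ge1$.
\end{theorem}

\begin{proof}
Again let $L$ be large and $\eps>\eps_\Omega(L,\kappa)$.

Suppose first that $\kappa<\sqrt2$. Apply Lemma \ref{lem:finite} with $\kappa_1<\sqrt2$ and $\rho=c/L$, and take $|\eta|=\rho$. A nonzero $a$ supported in $K(0)\cup K(\eta)$ is a sum $a'+a''$ of vectors with disjoint supports contained in $K(0)$ and $K(\eta)$. The triangle inequality for the seminorm $(\|a\|^2-\|Wa\|^2)^{1/2}$ gives
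\[
\|a\|^2-\|Wa\|^2\le(1-\kappa_1^{-2})(\|a'\|+\|a''\|)^2<\|a\|^2 .
\]
So $Wa\ne0$, and $r\ge\#(K(0)\cup K(\eta))$. Letting $M\to\infty$, we get $\eps\ge|(\Omega+\eta)\setminus\Omega|\ge c\rho$.

Now suppose that $\Omega$ is not centrally symmetric, and take $\kappa_1=2\kappa$, $\rho=1/(5\pi\kappa L)$. By Minkowski's uniqueness theorem, the surface area measure determines a convex body up to translation \cite[Chapter 8]{Sch}. Hence the surface area measure of $\Omega$ is not even. Choose the vertical direction $e=e_d$ so that this measure vanishes on $e^\perp$, and write
\[
\Omega=\{(x,y):x\in P,\ g_-(x)\le y\le g_+(x)\}.
\]
Let $\mu_\pm$ be the images of Lebesgue measure on $P$ under $\nabla g_\pm$. They have the same mass, and they are different, since otherwise the surface area measure would be even. So there are a compact set $\mathcal A\subset\R^{d-1}$ and $\gamma>0$ such that
\begin{equation}\label{imbalance}
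\mu_+(\mathcal A)>\mu_-(\mathcal A_\gamma)+2\gamma,\qquad\mathcal A_\gamma:=\mathcal A+B(0,\gamma).
\end{equation}

Let $\alpha>0$ be small and $n$ large, both independent of $L$. Put $s=c_1\rho$ and $h=\gamma\alpha s/(2n^n)$. Here $c_1$ is so small that the graph of an affine function with gradient in $\mathcal A$ over a cube of side $s$ has diameter at most $\rho/2$. We may also assume $h\le\rho/2$.

Call a cube $Q\subset P$ of the grid $s\Z^{d-1}$ good if $g_+-g_-\ge h$ on $Q$ and there is an affine function $l_Q$, with gradient in $\mathcal A$, such that $g_+\le l_Q\le g_++\alpha h$ on $Q$. The ratio $h/s$ is fixed. So every interior point of $P$ at which $\nabla g_+$ exists and lies in $\mathcal A$ belongs to a good cube once $L$ is large. The good cubes therefore have total measure at least $\mu_+(\mathcal A)-o(1)$ as $L\to\infty$.

Let $\Delta\subset(\Omega+he)\setminus\Omega$ be the union of the leaves
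\[
\xi(t)=(t,l_Q(t)+y),\quad t\in Q\qquad(Q\text{ good},\ 0<y\le(1-\alpha)h).
\]
Let $\Delta^+$ be the part of $\Delta$ in which $t$ is at distance more than $h/\gamma$ from the boundary of its cube in $\mathcal P_n$. Then $|\Delta^+|=(1-\alpha)^{d-1}|\Delta|$. Let $\Delta^-$ consist of those $(x,y)\in\Omega$ with $y<g_-(x)+h$ for which $\nabla g_-(x)$ either does not exist or lies in $\mathcal A_\gamma$. Then $|\Delta^-|\le h\mu_-(\mathcal A_\gamma)$. By \eqref{imbalance} we can fix $\alpha$, independently of $n$, so that for large $L$
\begin{equation}\label{surplus}
|\Delta^+|-|\Delta^-|\ge\gamma h .
\end{equation}
Put $\Omega^*=(\Omega\cap(\Omega+he))\cup\Delta^-$. We estimate from both sides the quantity
\[
\mathcal I:=\sum_{k\in\Gamma}\int_{\Delta^+\cap B(k,\rho/2)}\delta_k\big(\Gamma\cap(\Omega^*+k-\xi)\big)^2d\xi .
\]

Fix $k$ and a leaf which meets $B(k,\rho/2)$, and hence lies in $B(k,\rho)$. Apply Lemma \ref{lem:mart} with $m=n$ and $K_I=\bigcap_{t\in I}K_t$. The set $\{t:q\in K_t\}$ is convex, and $q$ is lost only at cubes meeting its boundary. So we may take $\beta=C_d/n$. Since $K_I$ grows as $I$ shrinks, the conclusion holds with $j=n$.

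Next, if $t\in I\in\mathcal P_n$ and $\xi(t)\in\Delta^+$, then
\[
K_I\subset\Omega^*+k-\xi(t).
\]
Indeed, let $q\in K_I$ and $(x,y)=q-k+\xi(t)$. Then $(x+u,y+\nabla l_Q\cdot u)\in\Omega$ for all $|u|\le h/\gamma$. If $(x,y)\notin\Omega+he$, then $y<g_-(x)+h$, so that
\[
g_-(x+u)-g_-(x)\le h+\nabla l_Q\cdot u,\qquad|u|\le h/\gamma .
\]
By convexity, $|\nabla g_-(x)-\nabla l_Q|\le\gamma$ whenever this gradient exists. Thus $(x,y)\in\Delta^-$.

Integrating over the leaves, summing over $k$, and using \eqref{vacancy} and $|\Delta|\le h|P|$, we obtain for large $M$
\begin{equation}\label{Iupper}
\mathcal I\le M^d|B(0,\rho)|\big(2\eps+C_d\kappa_1^2h|P|/n\big).
\end{equation}

On the other hand, fix $|\eta|\le\rho/2$ and let $N^\pm(\eta)=\#(\Gamma\cap(\Delta^\pm+\eta))$. The sets $\Delta^+$ and $\Omega\cap(\Omega+he)$ are disjoint subsets of $\Omega+he$. Restrict $W$ to $\ell^2(\Gamma\cap(\Delta^++\eta))$, and project away from the span of the columns indexed by $(\Omega\cap(\Omega+he))+\eta$. By \eqref{finite}, the resulting operator is bounded below by $\kappa_1^{-1}$. Projecting away $N^-(\eta)$ further vectors leaves it unchanged on a subspace of codimension at most $N^-(\eta)$. Taking Hilbert--Schmidt norms,
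\[
\sum_{k\in\Gamma\cap(\Delta^++\eta)}\delta_k\big(\Gamma\cap(\Omega^*+\eta)\big)^2\ge\kappa_1^{-2}\big(N^+(\eta)-N^-(\eta)\big).
\]
The integral of the left side over $|\eta|\le\rho/2$ is $\mathcal I$. So by \eqref{surplus}, as $M\to\infty$,
\[
\mathcal I\ge\kappa_1^{-2}M^d|B(0,\rho/2)|\big(\gamma h-o(1)\big).
\]
If $n$ was chosen large enough, comparison with \eqref{Iupper} gives $\eps\ge ch$, and $h\asymp L^{-1}$.
\end{proof}

A closed convex hypersurface of class $C^2$ has a point of positive curvature. Theorems \ref{thm:guard}, \ref{thm:upper}, \ref{thm:curved} and \ref{thm:asym} therefore combine into our main result.

\begin{corollary}\label{cor:main}
Let $\Omega\subset\R^d$, $d\ge2$, be a convex body and let $\kappa>1$. As $L\to\infty$:
\begin{itemize}
\item[(i)] $\eps_\Omega(L,\kappa)\asymp L^{-1}$ if $\kappa<\sqrt2$ or $\Omega$ is not centrally symmetric;
\item[(ii)] $\eps_\Omega(L,\kappa)\asymp L^{-2}$ if $\kappa\ge\kappa_d$, $\partial\Omega$ is of class $C^2$, and $\Omega$ is either planar and centrally symmetric or an affine image of a strictly convex unconditional body. This includes all balls and ellipsoids.
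\end{itemize}
\end{corollary}

\section{Error estimation}\label{sec:err}

Finally we pass from $PW_\Omega$ to stationary fields. We shall need the spectrum of the field to lie in the interior of $\Omega$. This does not affect the orders found above: a dilation of the spectrum by $1+L^{-2}$ about an interior point adds only $O(L^{-2})$ to the rate.

\begin{theorem}\label{thm:field}
Consider an $(L,\kappa)$-system for $\Omega$ whose nodes form a finite union of lattices, and let $\Omega_0$ be a compact subset of the interior of $\Omega$. There are $s_n\in PW_\Omega$ such that, for every wide sense stationary field $X$, the series
\[
\mathcal SX(t):=\sum_n\langle X,v_n\rangle s_n(t)
\]
converges in mean square and, for almost all sample functions, absolutely and uniformly on compact sets. Moreover:
\begin{itemize}
\item[(i)] If $X$ is band-limited to $\Omega_0$, then $\mathcal SX$ is the continuous version of $X$.
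\item[(ii)] If $X_N(t)$ is the sum over $|x_n-t|\le N$, then for all $p>0$ and $N\ge1$
\[
\sup_tE|\mathcal SX(t)-X_N(t)|^2\le C_pR_X(0)N^{-p},
\]
where $C_p$ depends on $p$, $\Omega_0$ and the system.
\item[(iii)] For an arbitrary spectral measure $F$,
\[
\limsup_{R\to\infty}\frac1{R^d}\int_{[0,R]^d}E|X(t)-\mathcal SX(t)|^2dt\le16\kappa^2F(\R^d\setminus\Omega_0).
\]
\end{itemize}
\end{theorem}

\begin{proof}
In this proof constants may depend on the system. Let $\Psi$ be a Fourier multiplier whose symbol is smooth, takes values in $[0,1]$, is supported in $\Omega$ and equals $1$ near $\Omega_0$. Put $H=V^*V+(I-\Psi)^2$. By \eqref{stable},
\[
\|f\|\le\kappa\|Vf\|+(\kappa+1)\|(I-\Psi)f\|\le3\kappa\langle Hf,f\rangle^{1/2}.
\]
So $H$ is invertible and $\|H^{-1}V^*\|\le3\kappa$. Let $s_n=\Psi H^{-1}v_n$. On $L^2(\R^d)$ the operator $\mathcal S=\Psi H^{-1}V^*V$ has norm at most $3\kappa$, and $\mathcal Sf=f$ whenever $\Psi f=f$.

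Let $M_\eta$ be multiplication by $e_\eta(x)=e^{2\pi i\eta\cdot x}$. By Bernstein's inequality the operators \eqref{Veta} are smooth in $\eta$ in the operator norm, and $M_{-\eta}V^*VM_\eta=V_\eta^*V_\eta$. Hence $M_{-\eta}HM_\eta$ and its inverse are smooth in $\eta$. Differentiating
\[
e_{-\eta}(\cdot-x_n)\,H^{-1}v_n=(M_{-\eta}H^{-1}M_\eta)\big(e_{-\eta}(\cdot-x_n)\,v_n\big)
\]
at $\eta=0$, and using $\|v_n\|\le1$, we get $\|(1+|\cdot-x_n|)^pH^{-1}v_n\|\le C_p$. Since $\Psi$ is convolution with a Schwartz function,
\begin{equation}\label{decay}
|s_n(t)|\le C_p(1+|t-x_n|)^{-p}\qquad\text{for every }p .
\end{equation}
Also $E|\langle X,v_n\rangle|^2\le R_X(0)\|v_n\|_{L^1}^2\le CR_X(0)$. Together with \eqref{decay}, this gives the convergence in mean square and (ii). It also shows that $\sum_n|\langle X,v_n\rangle|\sup_{|t|\le R}|s_n(t)|$ has finite expectation for every $R$, which gives the convergence for almost all sample functions.

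By the spectral representation,
\begin{equation}\label{spectral}
E|X(t)-\mathcal SX(t)|^2=\int|e_\lambda(t)-\mathcal Se_\lambda(t)|^2F(d\lambda).
\end{equation}
For $\lambda\in\Omega_0$, apply $\mathcal Sf=f$ to $f(x)=e_\lambda(x)\varphi(\delta x)$, where $\varphi(0)=1$ and $\hat\varphi$ is smooth with compact support. Letting $\delta\to0$ and using \eqref{decay}, we get $\mathcal Se_\lambda=e_\lambda$. This proves (i).

For any $\lambda$, let $f$ be the restriction of $e_\lambda$ to $Q=[0,R]^d$. By \eqref{decay}, $|\mathcal Se_\lambda-\mathcal Sf|\le C(1+\dist(\cdot,\partial Q))^{-1}$ on $Q$. Hence, uniformly in $\lambda$,
\[
\|e_\lambda-\mathcal Se_\lambda\|_{L^2(Q)}\le(1+3\kappa+o(1))R^{d/2}.
\]
Inserting this in \eqref{spectral} for $\lambda\notin\Omega_0$ gives (iii).
\end{proof}

In particular, every wide sense stationary field band-limited to a ball is recovered, in mean square and for almost all sample functions, from real local averages of radius $L$ taken at the Nyquist--Landau rate plus $O(L^{-2})$. The constant in the aliasing bound depends only on the dimension.

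\begin{thebibliography}{99}

\bibitem{Bal} A.V. Balakrishnan, A note on the sampling principle for continuous signals, IRE Trans. Inform. Theory 3 (1957) 143--146.

\bibitem{DJJ} I. Daubechies, S. Jaffard, J.-L. Journ\'e, A simple Wilson orthonormal basis with exponential decay, SIAM J. Math. Anal. 22 (1991) 554--573.

\bibitem{DL} A. Debernardi, N. Lev, Riesz bases of exponentials for convex polytopes with symmetric faces, J. Eur. Math. Soc. 24 (2022) 3017--3029.

\bibitem{FK} G. Fa\"y, S. Kang, Average sampling of band-limited stochastic processes, arXiv:1211.6572.

\bibitem{Gro} K. Gr\"ochenig, Reconstruction algorithms in irregular sampling, Math. Comp. 59 (1992) 181--194.

\bibitem{KN} G. Kozma, S. Nitzan, Combining Riesz bases, Invent. Math. 199 (2015) 267--285.

\bibitem{KNO} G. Kozma, S. Nitzan, A. Olevski\u{\i}, A set with no Riesz basis of exponentials, arXiv:2110.02090.

\bibitem{Landau} H.J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, Acta Math. 117 (1967) 37--52.

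\bibitem{Lloyd} S.P. Lloyd, A sampling theorem for stationary (wide sense) stochastic processes, Trans. Amer. Math. Soc. 92 (1959) 1--12.

\bibitem{LR} Yu.I. Lyubarskii, A. Rashkovskii, Complete interpolating sequences for Fourier transforms supported by convex symmetric polygons, Ark. Mat. 38 (2000) 139--170.

\bibitem{MM} B. Matei, Y. Meyer, Simple quasicrystals are sets of stable sampling, Complex Var. Elliptic Equ. 55 (2010) 947--964.

\bibitem{OC} J. Ortega-Cerd\`a, There are no Riesz bases of exponentials in balls and triangles, arXiv:2609.18426.

\bibitem{Per} F. Persico, Critical interpolation and sampling in Paley--Wiener spaces in several variables, arXiv:2612.33543.

\bibitem{Sch} R. Schneider, Convex Bodies: The Brunn--Minkowski Theory, second ed., Cambridge University Press, 2014.

\bibitem{Song} Z. Song, W. Sun, X. Zhou, Z. Hou, An average sampling theorem for bandlimited stochastic processes, IEEE Trans. Inform. Theory 53 (2007) 4798--4800.

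\bibitem{SZ} W. Sun, X. Zhou, Reconstruction of band-limited signals from local averages, IEEE Trans. Inform. Theory 48 (2002) 2955--2963.

\bibitem{Wan} Z. Wan, Sets with no Riesz bases of exponentials, arXiv:2609.16674.

\bibitem{LP} A linear programming characterization of the density--stability trade-off for exponential frames, preprint, arXiv:2612.22017.

\bibitem{Cyl} Exponential Riesz bases on convex bodies and cylinders, preprint, arXiv:2612.33279.

\end{thebibliography}

\end{document}
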